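\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\SNR}{{\sf SNR}}
\newcommand{\INR}{{\sf INR}}
\newcommand{\CNR}{{\sf CNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{C_{\rm p}}
\newcommand{\dv}{\mathsf{d}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Half-Duplex Cognitive Interference Channels\\ with Vanishing Primary Back-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user shares a Gaussian interference channel with a primary user and can overhear the primary source under a half-duplex constraint. The $R_0$-capacity is the largest secondary rate when the primary gives up at most $R_0$ of its link capacity. It was known within a constant for each back-off $R_0\geq 7$ bits.

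We characterize it within a universal constant for all smaller back-offs, including $R_0=0$, when the primary SNR is at least $0$~dB and the interference link to the primary is nonzero. For fixed listening schedules the other gains are arbitrary. For adaptive schedules we require the cooperation link and the primary's direct link to differ in power by a factor of at least two. The secondary pays for its interference by relaying, and relaying gains far below one bit determine its degrees of freedom. In particular, at zero back-off a cooperation link below the noise level can give an unbounded rate gain. The converse bounds the error with which the primary destination can estimate the interference.
\end{abstract}

\section{Introduction}

A cognitive radio is admitted to a licensed band on the condition that it does not harm the licensed user. The strictest form of this condition is that the primary keeps its full link capacity. Jovi\v{c}i\'c and Viswanath~\cite{JV} found the best secondary rate under this condition when the interference to the primary is weak and the secondary knows the primary's message in advance. An actual secondary has to learn that message by listening, and it cannot transmit while it listens.

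Wu, Prabhakaran, Viswanath and Wang~\cite{WPVW} studied this half-duplex model. They allowed the primary a back-off of $R_0$ and characterized the secondary's capacity within $23+2R_0$ bits for $R_0\geq7$ bits. They also gave an example, with no cooperation link, in which removing the back-off costs the secondary an unbounded rate. In this paper we ask: {\em how much of the back-off can the secondary replace by relaying?}

Constant-gap results for interference channels, with or without cooperation~\cite{ETW,PV,CTKS,WPVW}, do not answer this question. They approximate both rates, and near the primary's link capacity a small change in the primary rate can change the secondary rate by an arbitrarily large amount. We keep the primary's constraint exact and approximate only the secondary rate. For a primary SNR of at least $0$~dB and a fixed schedule, the answer has two parts.
\begin{itemize}
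\item {\em Relaying creates a margin.} The back-off $R_0$ is in effect increased to $R_0+G$, where $G$ is an explicit sum of a compress-and-forward gain and a beamforming gain.
\item {\em The margin sets the private power.} The usual rule places a private signal at the noise level of the unintended destination~\cite{ETW}. Here the secondary should place it at about $\min(1,R_0+G)$ times the noise level, and no scheme does better by more than a constant rate.
\end{itemize}
We prove the same for adaptive schedules when the cooperation link is not within a factor of two of the primary's direct link.

Without cooperation, zero back-off is the corner point problem of Costa~\cite{Costa}, which was settled by Polyanskiy and Wu~\cite{PW}. An approach through estimation error appears in~\cite{BPS}, and Gohari and Nair~\cite{GN} showed that the boundary has finite slope at this corner. These works rely on the independence of the two inputs. If instead the secondary has no message, the model is a relay channel~\cite{CEG}. For that channel, bounds sharper than the cut-set bound were obtained by Liu and \"Ozg\"ur~\cite{LO}, using the reverse hypercontractivity method of~\cite{LvHV}, and by El Gamal, Gohari and Nair~\cite{EGN}.

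Our converse uses ideas from both lines of work. The new difficulty is that one signal may relay and interfere at the same time, and it need not split into two parts. We therefore prove a single bound: the part of the secondary's signal that the primary destination cannot estimate has power $O(R_0+G)$. For achievability we use the bit-pipe architecture of~\cite{WPVW}, with layers and decoding orders chosen so that the primary suffers no constant loss.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:results} the results. Sections~\ref{sec:ach} and~\ref{sec:conv} give the coding scheme and the converse. The inequalities behind the converse are proved in the appendices.

\section{Problem Statement}\label{sec:problem}

Source~1 (the primary) sends a message $M_1$ to destination~3, and source~2 (the secondary) sends $M_2$ to destination~4. The messages are independent and uniform. The slots $1,\dots,n$ are divided into a set $A$, in which source~2 transmits, and a set $B$, in which it listens and $X_{2t}=0$. The outputs are
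\begin{align*}
Y_{2t}&=(h_{12}X_{1t}+Z_{2t})1_{t\in B},\\
Y_{3t}&=h_{13}X_{1t}+h_{23}X_{2t}+Z_{3t},\\
Y_{4t}&=h_{14}X_{1t}+h_{24}X_{2t}+Z_{4t},
\end{align*}
with independent $\mathcal{CN}(0,1)$ noises. The input $X_{1t}$ is a function of $M_1$, the input $X_{2t}$ is a function of $(M_2,Y_2^{t-1})$, and $\sum_t\E|X_{it}|^2\leq n$. The schedule is {\em fixed} if $B$ is a deterministic set chosen with the code. It is {\em adaptive} if the mode of slot $t$ may depend on $(M_2,Y_2^{t-1})$. We write
\begin{gather*}
x_1=\SNR_1=|h_{13}|^2,\qquad x_2=\SNR_2=|h_{24}|^2,\qquad z=\CNR=|h_{12}|^2,\\
y_1=\INR_1=|h_{23}|^2,\qquad y_2=\INR_2=|h_{14}|^2 .
\end{gather*}

\begin{definition}[\cite{WPVW}]
Let $\Cp=\log(1+x_1)$. The $R_0$-capacity is the largest $R_2$ such that some pair $(R_1,R_2)$ with $R_1\geq\Cp-R_0$ lies in the closure of the set of achievable pairs. We denote it by $C_{R_0}$ for fixed schedules and by $C^{\rm ad}_{R_0}$ for adaptive schedules.
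\end{definition}

Logarithms are natural and rates are in nats. The constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ are universal.

\section{Results}\label{sec:results}

Let $\tau=1+x_1$, $a=z/x_1$ and $b=y_1/\tau$. For a listening fraction $\lambda\in[0,1]$, let $\bar\lambda=1-\lambda$ and
\begin{gather*}
k=\min(1,\lambda\log^+a),\qquad G_1=\min(1,a)\min(\lambda,b),\qquad G_2=\min(k,\sqrt{kb}),\\
G=G(\lambda)=G_1+G_2,\qquad \mu=\min(1,R_0+G),\qquad p=\min(1,\mu/y_1).
\end{gather*}
Up to constant factors, $G_1$ is the compress-and-forward gain, $G_2$ is the beamforming gain, $\mu$ is the margin, and $p$ is the secondary's private power. Put
\[
w=\log\tau-\log\Big(1+\frac{x_1}{1+y_2}\Big),\qquad c=\log\Big(1+\frac{y_2+z}{\tau}\Big).
\]

\begin{thm}\label{thm:main}
Define $\overline{C_{R_0}}=\max_{\lambda}\overline{C_{R_0}}(\lambda)=\max_\lambda\min(\bar\lambda v_1,\ \bar\lambda v_2+\lambda c,\ \bar\lambda v_3,\ \bar\lambda v_4+\lambda c)$, where
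\begin{align*}
v_1&=\log(1+x_2), & v_3&=\log(1+b)+\log(1+px_2),\\
v_2&=\log(1+x_2+y_2)-w, & v_4&=\log(1+b)+\log(1+px_2+y_2)-w.
\end{align*}
There is a universal constant $K$ such that, whenever $\SNR_1\geq1$, $\INR_1>0$ and $0\leq R_0\leq7$,
\[
|C_{R_0}-\overline{C_{R_0}}|\leq K .
\]
If in addition $\CNR\leq\SNR_1/2$ or $\CNR\geq2\,\SNR_1$, then also $|C^{\rm ad}_{R_0}-\overline{C_{R_0}}|\leq K$.
\end{thm}

We have not evaluated $K$. For adaptive schedules with $1/2<a<2$ we prove only the lower bound. When $R_0\geq1$ we have $\mu=1$, and the formula agrees within a constant with that of~\cite{WPVW}.

To see the effect of a smaller back-off, we compute the generalized degrees of freedom. Write $\vee$ and $\wedge$ for maximum and minimum.

\begin{cor}\label{cor:gdof}
Let $\SNR_i=\SNR^{n_i}$, $\INR_i=\SNR^{\alpha_i}$, $\CNR=\SNR^\beta$ and $R_0=\SNR^{-r}$, with $n_i,\alpha_i\geq0$, $\beta\in[-\infty,\infty)$ and $r\in[0,\infty]$. Let
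\[
g=\begin{cases}n_1-\beta+(n_1-\alpha_1)^+,&\beta\leq n_1,\\ \frac12(n_1-\alpha_1)^+,&\beta>n_1,\end{cases}
\qquad m=\big(n_2-\alpha_1-(r\wedge g)\big)^+,
\]
and $c'=((\beta\vee\alpha_2)-n_1)^+$. As $\SNR\to\infty$, the ratio $C_{R_0}/\log\SNR$ tends to
\[
\max_{\lambda\in[0,1]}\min\left\{\begin{array}{l}
\bar\lambda n_2,\\
\bar\lambda[(n_2\vee\alpha_2)-(\alpha_2\wedge n_1)]+\lambda c',\\
\bar\lambda[(\alpha_1-n_1)^++m],\\
\bar\lambda[(\alpha_1-n_1)^++(m\vee\alpha_2)-(\alpha_2\wedge n_1)]+\lambda c'
\end{array}\right\}.
\]
If $\beta\neq n_1$, the same holds for $C^{\rm ad}_{R_0}$.
\end{cor}
\begin{IEEEproof}
We have $\lambda G(1)\leq G(\lambda)\leq G(1)$, and $G(1)\asymp\SNR^{-g}$ for large $\SNR$. In Theorem~\ref{thm:main}, use $G(1)$ for the upper limit. For the lower limit, fix $\lambda>0$ and then take the supremum over $\lambda$.
\end{IEEEproof}

This is the linear deterministic formula of~\cite{WPVW} with the number of private levels, $(n_2-\alpha_1)^+$, replaced by $m$. With a constant back-off, cooperation gives no degrees of freedom unless $\beta>\alpha_2\vee n_1$~\cite{WPVW}. At zero back-off that threshold disappears. For $\alpha_1<n_1$ we get $m=(n_2+\beta-2n_1)^+$ when $\beta\leq n_1$, and $m=(n_2-\frac{n_1+\alpha_1}{2})^+$ when $\beta>n_1$. Weak cooperation can therefore help, and the degrees of freedom can jump at $\beta=n_1$.

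Two examples with $R_0=0$, $\INR_2=0$ and fixed schedules show these effects at finite SNR. Both use $\max_\lambda\bar\lambda\log(1+\lambda u)=\log u-\log\log u+O(1)$ for $u\geq3$.
\begin{enumerate}
\item Let $\SNR_1=\INR_1=1$. Without cooperation the capacity is $O(1)$, however large $x_2$ is. With $0<z\leq1$ and $zx_2\geq3$, it is $\log(zx_2)-\log\log(zx_2)+O(1)$. An arbitrarily weak cooperation link thus gives an unbounded gain as $x_2\to\infty$.
\item Let $\SNR_1=\SNR_2=x$ and $\INR_1=1$, as in the example of~\cite{WPVW}. The capacity is $O(1)$ for all $\CNR\leq x$. For $\CNR=(1+\eta)x$ with $3/x\leq\eta\leq1$, it is $\frac12\log(\eta x)-\frac12\log\log(\eta x)+O(1)$.
\end{enumerate}

\section{Achievability}\label{sec:ach}

We show that $C_{R_0}\geq\overline{C_{R_0}}(\lambda)-O(1)$ for each $\lambda$. Since $(\Cp,0)$ is achievable, we may assume $x_2\geq1$ and $\lambda<1$. Mode $B$ comes first and creates bit-pipes for mode $A$, as in~\cite{WPVW}. A rate set equal to a decoding threshold is understood as a limit from below.

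\subsection{Interference Channel with Bit-pipes}

Suppose that source~1 can reveal bits of its mode $A$ message in advance, at rate $\mathsf C_{12}$ to source~2 and at rate $\mathsf C_{14}$ to destination~4. Rates in this subsection are per slot of mode $A$.

\begin{lem}\label{lem:virtual}
Let $0\leq\hat k\leq\min(1,4\mathsf C_{12})$ and $\hat G=\min(\hat k,\sqrt{\hat kb})$. There is a universal $K_0$ such that
\begin{align*}
R_{1A}&=\Cp+\hat G/65-\mu/200,\\
R_{2A}&=\min\{v_1,\ v_3,\ \min(v_2,v_4)+\mathsf C_{14}+\mathsf C_{12}1_{\hat k=1}\}-K_0
\end{align*}
is achievable whenever $R_{2A}\geq1$. In addition, destination~3 decodes a designated part of the message of source~2, of rate $\min(1,b)/9$.
\end{lem}

\begin{IEEEproof}
We use six independent $\mathcal{CN}(0,1)$ codebooks $L_i$ of rates $r_i$. The primary has a beamformed layer $L_0$, in the spirit of~\cite{JV}, and a zero-forced layer $L_1$, as in~\cite{WPVW}. Both are known to source~2. The pairs $(L_2,L_3)$ and $(L_4,L_5)$ are the public and private layers~\cite{HK} of the primary and of the secondary.

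{\em Encoding.} The inputs are
\[
X_1=\sum_{i=0}^3\sqrt{q_i}L_i,\qquad
X_2=\sqrt{p_0}\,e^{j\varphi}L_0-\frac{h_{14}}{h_{24}}\sqrt{q_1}L_1+\frac12L_4+\sqrt{\frac p{200}}L_5,
\]
where $\varphi$ aligns the two copies of $L_0$ at destination~3, and
\[
q_0=\frac{\hat k}{32},\qquad p_0=\frac{x_1\min(\hat k,b)}{32y_1},\qquad q_3=\frac1{4(1+y_2)},\qquad q_2=1-q_0-q_1-q_3 .
\]
Let $\zeta=h_{14}h_{23}/(h_{13}h_{24})$. We will choose $q_1\in[0,q^*]$, where
\[
q^*=\frac{\min(1,x_2/y_2)}{128\max(1,|1-\zeta|^2)}\quad\text{if }\hat k=1\text{ and }|1-\zeta|\geq\tfrac12,
\]
and $q^*=0$ otherwise. Then $q_2\geq1/2$ and both power constraints hold.

{\em Destination 3.} The primary's layers arrive with powers
\[
\Sigma_0=\frac{x_1}{32}\Big(\sqrt{\hat k}+\sqrt{\min(\hat k,b)}\Big)^2,\quad
\Sigma_1=x_1q_1|1-\zeta|^2,\quad\Sigma_2=x_1q_2,\quad\Sigma_3=x_1q_3 .
\]
We have $x_1q_0+x_1\hat G/16\leq\Sigma_0\leq x_1\hat k/8$. Since $|\zeta|^2\leq2by_2/x_2$, and $q_1>0$ only if $\hat k=1$, the power lost by zero-forcing is
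\[
x_1q_1-\Sigma_1\leq x_1q_1\min(1,2|\zeta|)\leq x_1\hat G/32 .
\]
So $\Sigma=\sum_i\Sigma_i$ satisfies $x_1(1+\hat G/32)\leq\Sigma\leq2x_1$. The layer $L_5$ is treated as noise, which raises the noise power to $\nu\leq1+\mu/200$.

The destination first decodes $L_4$, which is possible if $r_4\leq\log(1+b/8)$. It then decodes $L_0,L_2,L_1,L_3$ in this order. We set $r_0,r_2,r_1,r_3$ equal to the successive decoding thresholds. Their sum is
\[
\log(1+\Sigma/\nu)\geq\Cp+\log(1+\hat G/64)-\log\nu\geq R_{1A}.
\]
Since $\nu+\Sigma_3\asymp\tau e^{-w}$, we also have
\begin{equation}\label{eq:layers}
r_0\leq\frac{\Sigma_0}{\Sigma_2}\leq\frac{\hat k}4,\qquad r_1=\log\Big(1+\frac{\Sigma_1}{\nu+\Sigma_3}\Big),\qquad r_1+r_2\leq w+O(1).
\end{equation}
Let $q_1$ be the largest value in $[0,q^*]$ with $r_1\leq\mathsf C_{12}-\hat k/4$. The pipe to source~2 can then carry the messages of $L_0$ and $L_1$.

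{\em Destination 4.} Here $L_1$ cancels, and $L_3$ is treated as noise of power at most $1/4$. The pipe to destination~4 carries bits of $L_2$, whose unknown rate becomes $(r_2-\mathsf C_{14})^+$. The destination jointly decodes $L_0,L_2,L_4,L_5$, and requires uniqueness only for $L_4,L_5$.

There is one condition for each set of layers of positive unknown rate that contains $L_4$ or $L_5$. Its total unknown rate must be below $\log(1+\frac45P)$, where $P$ is its total received power. By \eqref{eq:layers}, there is a universal $K_1$ such that all these conditions follow from
\begin{align*}
r_4+r_5&\leq\min(v_1,\ v_2+r_1+\mathsf C_{14})-K_1,\\
r_5+\log(1+b)&\leq\min(v_3,\ v_4+r_1+\mathsf C_{14})-K_1\qquad\text{(needed only if }r_5>0).
\end{align*}
Take $r_4=\min(R_{2A},\log(1+b/8))$ and $r_5=R_{2A}-r_4$. Then $r_4\geq\min(1,b)/9$, and the conditions hold if
\begin{equation}\label{eq:need}
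R_{2A}\leq\min\{v_1,\ v_3,\ \min(v_2,v_4)+r_1+\mathsf C_{14}\}-K_1-\log8 .
\end{equation}
For large $K_0$, this is immediate if $\hat k<1$ or $r_1=\mathsf C_{12}-\hat k/4$. Two cases remain.
\begin{enumerate}
\item $q_1=q^*>0$. Then $\Sigma_1\gtrsim x_1\min(1,x_2/y_2)$. Since $x_2\geq1$, we get $r_1\geq v_1-v_2-O(1)$. Also $v_1-v_2\geq v_3-v_4$, because $p\leq1$.
\item $|1-\zeta|<1/2$. Then $y_1y_2\asymp x_1x_2$, so $px_2\lesssim y_2/\tau$ and $b\lesssim x_2/y_2$. The identity $\log(1+y_2)-w=\log(1+y_2/\tau)$ gives $v_4\geq v_3-O(1)$. It also gives $v_2=\log(1+\frac{x_2}{1+y_2})+\log(1+y_2/\tau)$. This is at least $v_3-O(1)$ if $y_2\geq1$, and at least $v_1-O(1)$ otherwise.
\end{enumerate}
In both cases the minimum in \eqref{eq:need} is at least $\min(v_1,v_3)-O(1)$, which proves \eqref{eq:need}.
\end{IEEEproof}

\subsection{Achievability for the Half-Duplex Channel}

Let $\delta=\lambda/\bar\lambda$. Each mode $B$ codeword is indexed jointly by pipe bits and by fresh data for destination~3, of total rate $R_{1B}$. Destination~3 decodes mode $A$ first. It then knows the pipe bits, so they cost it nothing in mode $B$. We use one of two schemes.

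{\em 1) Compress-and-forward, if $a\leq2$ and $G_1\geq G_2$.} Set $\hat k=\mathsf C_{12}=0$. Source~1 uses one Gaussian codebook of unit power. Source~2 compresses its observation as in~\cite{CEG}, with quantization noise of variance $1/\theta$, where $\theta=\frac1{27}\min\{1,\min(1,b)/\delta\}$. Per slot of mode $A$, the bin index has rate
\[
\delta\log\big(1+\theta(1+z/\tau)\big)\leq3\delta\theta\leq\min(1,b)/9 ,
\]
so it fits in the designated message of Lemma~\ref{lem:virtual}. We obtain
\[
R_{1B}=\log\Big(\tau+\frac{z\theta}{1+\theta}\Big),\qquad\delta(R_{1B}-\Cp)\geq\frac{\delta a\theta}3\geq\frac{G_1}{81}\geq\frac G{200}.
\]
Set $\mathsf C_{14}=\delta(\log(1+y_2)-R_{1B})^+$. When this is positive, destination~4 decodes the whole codeword. Since $a\leq2$, we have $\mathsf C_{14}\geq\delta(c-O(1))$.

{\em 2) Decode-and-forward, otherwise.} Here $a>1$ and $G_2\geq G/3$. The latter is clear if $G_2>G_1$, and for $a>2$ we have $G_2\geq\min(k,b)\geq G_1\log2$.

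Source~1 superposes two Gaussian layers of powers $1-q$ and $q=1/(4z)$. They carry fresh data at rates $\log\frac\tau{1+qx_1}$ and $\log(1+qx_1)$, so $R_{1B}=\Cp$. Source~2 decodes the upper layer, which can therefore also carry pipe bits at rate
\[
\Gamma=\log\frac{1+z}{1+x_1}-\log\frac{1+qz}{1+qx_1}.
\]
The first term lies between $\frac12\log a$ and $\log a$, because $x_1\geq1$. The second lies between $0$ and $\frac14(1-1/a)\leq\frac14\min(1,\log a)$. Thus $\mathsf C_{12}=\delta\Gamma\geq k/4$. We may set $\hat k=k$, which gives $\hat G/65\geq G/200$.

If $y_2\geq z$, destination~4 decodes both layers, and the lower one provides $\mathsf C_{14}=\delta\log\frac{1+qy_2}{1+qx_1}\geq\delta\log\frac{1+y_2/z}5$. Otherwise set $\mathsf C_{14}=0$. In either case $\mathsf C_{12}+\mathsf C_{14}\geq\delta(c-O(1))$. If $k<1$, then $\bar\lambda\mathsf C_{12}\leq\lambda\log a<1$, so the indicator in Lemma~\ref{lem:virtual} costs at most one nat overall.

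In both schemes,
\[
R_1=\bar\lambda R_{1A}+\lambda R_{1B}\geq\Cp+\bar\lambda\frac{G-\mu}{200}\geq\Cp-R_0,
\qquad
R_2\geq\bar\lambda\Big(R_{2A}-\frac19\Big)\geq\overline{C_{R_0}}(\lambda)-O(1).
\]
If $R_{2A}<1$, the last inequality shows that $\overline{C_{R_0}}(\lambda)=O(1)$, and the secondary may stay silent. This proves the lower bounds in Theorem~\ref{thm:main}.

\section{Converse}\label{sec:conv}

Fix a code, with an adaptive schedule unless stated otherwise. Define the vectors
\begin{gather*}
X=h_{13}X_1,\qquad U=h_{23}X_2,\qquad Z=Z_3,\qquad Q=h_{12}X_1+Z_2,\\
T=X+Z,\qquad J=U+Z,\qquad Y=Y_3=X+U+Z .
\end{gather*}
Let $\Omega=(B,Q_B)$ be the listening record of source~2, and let $\lambda=\E|B|/n$. The event $\Omega=(B_0,q)$ is the intersection of $\{Q_{B_0}=q\}$ with a condition on $M_2$ alone. Hence
\begin{equation}\label{eq:indep}
\text{given }\Omega,\text{ the pair }(M_2,U)\text{ is independent of }(M_1,Z_2,Z_3,Z_4).
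\end{equation}

We use two standard tools. The first is the {\em cut-set estimate}. Given $M_2$ and past observations that include $Y_2^{t-1}$, the mode of slot $t$ is known. An observation of $X_{1t}$ with total gain $s$ then reveals at most $\log(1+s\sigma_t^2)$ about $M_1$, where $\sigma_t^2$ is the conditional variance of $X_{1t}$.

The second is the I-MMSE relation~\cite{GSV}. Write $\mmse(U|\cG)=\E\|U-\E[U|\cG]\|^2$. If $Z$ is independent of $(U,\cG)$, then $F(s)=I(U;\sqrt sU+Z|\cG)$ has the nonincreasing derivative $\mmse(U|\sqrt sU+Z,\cG)$. Therefore
\begin{equation}\label{eq:immse}
F(1)-F(s)\geq(1-s)\mmse(U|J,\cG),\qquad0\leq s\leq1 .
\end{equation}

\subsection{The Residual Interference}

Let $\epsilon\geq0$ satisfy $I(X;Y)\geq n(\Cp-\epsilon)$, and put
\[
D=\frac1n\mmse(U|J,\Omega),\qquad\kappa=\frac1nI(U;J|X).
\]
Clearly $D\leq\min(1,y_1)$. By \eqref{eq:indep} we have $h(J|X)\geq h(J|\Omega)$, so \eqref{eq:immse} with $s=0$ gives $D\leq\kappa$.

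\begin{thm}\label{thm:residual}
Let $x_1\geq1$. If the schedule is fixed, or if $a\notin(1/2,2)$, then $D\lesssim\epsilon+G(\lambda)$.
\end{thm}

The theorem follows from three lemmas, which are proved for $x_1\geq1$ in Appendices~\ref{app:listen}--\ref{app:kappa}.

\begin{lem}\label{lem:listen}
$D\leq12(\epsilon+\lambda\log(1+a))$.
\end{lem}
\begin{lem}\label{lem:weak}
If $0<a\leq1/14$, then $D\leq30(\epsilon+14a\kappa)$.
\end{lem}
\begin{lem}\label{lem:kappa}
If the schedule is fixed, or if $a\notin(1/2,2)$, then $\kappa\lesssim\epsilon+b+\sqrt{kb}$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:residual}]
Let $a\leq1/14$, so that $k=0$. Lemma~\ref{lem:listen} gives $D\lesssim\epsilon+a\lambda$, which settles $a=0$. For $a>0$ the other two lemmas give $D\lesssim\epsilon+ab$. Hence $D\lesssim\epsilon+G_1$.

Let $a>1/14$. Lemma~\ref{lem:listen} and $D\leq1$ give $D\lesssim\epsilon+\lambda+k$. Lemma~\ref{lem:kappa} and $D\leq\kappa$ give $D\lesssim\epsilon+b+\sqrt{kb}$. If $k\geq b$, then $b+\sqrt{kb}\leq2G_2$. If $k<b$, then $\min(\lambda+k,2b)\lesssim G_1+G_2$.
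\end{IEEEproof}

\subsection{The Outer Bound}

We now insert $D$ into genie-aided bounds of the type used in~\cite{ETW,WPVW}. Take codes with vanishing error whose rates tend to $(R_1,R_2)$, where $R_1\geq\Cp-R_0$. By Fano's inequality we may take $\epsilon\to R_0$, so $\epsilon=O(1)$.

Suppose that $\cG$ determines $B$. Suppose also that some estimate of a vector $\Xi$ from $\cG$ has total mean squared error $O(ns_A)$ on $A$ and $O(ns_B)$ on $B$. Bounding entropy by cross-entropy with a Gaussian law centered at the estimate gives
\[
h(\Xi|\cG)\leq n[\bar\lambda\log s_A+\lambda\log s_B+O(1)].
\]
Let $V=h_{14}X_1+Z_4$ and $Y_4'=h_{24}X_2+Z_4$. We apply this bound with the following values.
\[
\begin{array}{l|l|l}
&s_A&s_B\\\hline
h(Y|B)&\tau(1+b)&\tau\\
h(T|V,\Omega)&1+x_1/(1+y_2)&1+x_1/(1+y_2+z)\\
h(Y_4'|\Omega)&1+x_2&1\\
h(Y_4|\Omega)&1+x_2+y_2&1+y_2/(1+z)\\
h(Y_4'|J,\Omega)&1+x_2D/y_1&1\\
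h(Y_4|J,\Omega)&1+x_2D/y_1+y_2&1+y_2/(1+z)
\end{array}
\]
In the last two rows, $U$ is estimated by $\E[U|J,\Omega]$. Where $V_t$, $Q_t$ or both are available, $X_{1t}$ is estimated by the linear estimator designed for unit input power. Its error, even when summed over all $n$ slots, is at most $n/(1+y_2)$, $n/(1+z)$ or $n/(1+y_2+z)$, respectively.

The primary's rate constrains two entropies. First, $n(\Cp-\epsilon)\leq H(B)+h(Y|B)-h(J|\Omega)$, so
\begin{equation}\label{eq:hJ}
h(J|\Omega)\leq n[\bar\lambda\log(1+b)+O(1)].
\end{equation}
Second, $Y$ is a function of $(T,\Omega,M_2)$, so by \eqref{eq:indep}
\[
n(\Cp-\epsilon)\leq I(M_1;T,V,\Omega)\leq I(M_1;\Omega)+h(V|\Omega)+h(T|V,\Omega).
\]
The cut-set estimate and $\log(1+z\sigma^2)\leq\log(1+z)+\sigma^2$ give $I(M_1;\Omega)\leq I(M_1;\Omega|M_2)\leq n[\lambda\log(1+z)+1]$. Hence
\begin{equation}\label{eq:hV}
h(V|\Omega)\geq n\Big[\bar\lambda w-\lambda c+\lambda\log\Big(1+\frac{y_2}{1+z}\Big)-O(1)\Big].
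\end{equation}

Since $M_2$ is independent of $Q$, we have $I(M_2;\Omega)\leq H(B)\leq n$. Thus $nR_2\leq I(M_2;Y_4|\Omega)+O(n)$. By \eqref{eq:indep}, this mutual information is bounded by each of
\begin{align*}
I(M_2;Y_4'|\Omega)&\leq h(Y_4'|\Omega),\\
I(M_2;Y_4|\Omega)&=h(Y_4|\Omega)-h(V|\Omega),\\
I(M_2;J,Y_4'|\Omega)&\leq h(J|\Omega)+h(Y_4'|J,\Omega),\\
I(M_2;J,Y_4|\Omega)&\leq h(J|\Omega)+h(Y_4|J,\Omega)-h(V|\Omega).
\end{align*}
Pass to a subsequence along which $\lambda$ and $D$ converge. In the limit, Theorem~\ref{thm:residual} and $D\leq\min(1,y_1)$ give $D/y_1\lesssim p$. By the table, \eqref{eq:hJ} and \eqref{eq:hV}, the four bounds divided by $n$ are at most $\bar\lambda v_1$, $\bar\lambda v_2+\lambda c$, $\bar\lambda v_3$ and $\bar\lambda v_4+\lambda c$, each plus $O(1)$. This completes the proof of Theorem~\ref{thm:main}.

\appendices

\section{Two Entropy Inequalities}

Let $\gamma_v$ denote the $\mathcal{CN}(0,vI)$ law on $\mathbb C^m$ and its density. Let $Z_{(v)}\sim\gamma_v$ be independent of all other variables. The average divergence of a conditional law from $\gamma_v$ is
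\[
\dv_v(\Xi|\cG)=m\log(\pi v)+\E\|\Xi\|^2/v-h(\Xi|\cG)\geq0 .
\]
We use Borell's reverse hypercontractivity theorem~\cite{Borell}; see also \cite[Lemma~2]{LO}. For positive $f$, let $P_\varrho f(x)=\E f(\varrho x+Z_{(1-\varrho^2)})$. Take norms under $\gamma_1$, with $\|f\|_0=\exp\int\log f\,d\gamma_1$. The theorem states that
\begin{equation}\label{eq:borell}
\|P_\varrho f\|_{\mathsf q}\geq\|f\|_{\mathsf p}\qquad\text{if }\mathsf q<\mathsf p<1\text{ and }\varrho^2\leq\frac{1-\mathsf p}{1-\mathsf q}.
\end{equation}
Part (ii) of the next lemma is a variant of an inequality in~\cite{LO}.

\begin{lem}\label{lem:rh}
Let $0<s<v$ and $u>0$. For arbitrarily dependent pairs $(U,W)$ and $(X,N)$ with finite second moments,
\begin{enumerate}
\item[(i)] $h(U+W)\leq m\log(\pi v)+\E\|W\|^2/v+I(U;U+Z_{(s)})+\frac s{v-s}\dv_v(W|U)$,
\item[(ii)] $\dv_{u+v}(X+N)\leq\dv_{u+s}(X+Z_{(s)})+\frac v{v-s}\dv_v(N|X)$.
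\end{enumerate}
Both inequalities also hold conditionally, by averaging.
\end{lem}

\begin{IEEEproof}
Let $\varrho^2=s/v$.

(i) Let $f_s$ and $f_v$ be the densities of $U+Z_{(s)}$ and $U+Z_{(v)}$. Fix a point $u_0$ and put $f(x)=f_s(u_0+\sqrt sx)/\gamma_s(\sqrt sx)$. Since $P_\varrho$ is self-adjoint, $P_\varrho f(x)=f_v(u_0+\sqrt vx)/\gamma_v(\sqrt vx)$. Let $l=(v-s)/s$. The variational formula for divergence, followed by \eqref{eq:borell} with $(\mathsf p,\mathsf q)=(0,-l)$, gives
\begin{align*}
\E\Big[\log\frac{\gamma_v(W)}{f_v(u_0+W)}\Big|U=u_0\Big]
&\leq\tfrac1l\mathrm{KL}(P_{W|U=u_0}\|\gamma_v)-\log\|P_\varrho f\|_{-l}\\
&\leq\tfrac1l\mathrm{KL}(P_{W|U=u_0}\|\gamma_v)-\log\|f\|_0 .
\end{align*}
The term $-\log\|f\|_0$ equals $\mathrm{KL}(\gamma_s(\cdot-u_0)\|f_s)$, whose average is $I(U;U+Z_{(s)})$. Average over $u_0$ and use $h(U+W)\leq-\E\log f_v(U+W)$.

(ii) Let $\phi$ be bounded, $\psi(x)=\log\E e^{\phi(x+Z_{(v-s)})}$ and $\mathsf p=1-s/v$. The variational formula, followed by \eqref{eq:borell} with $\mathsf q=0$, gives
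\[
\E[\phi(x+N)|X=x]-\tfrac1{\mathsf p}\mathrm{KL}(P_{N|X=x}\|\gamma_v)\leq\tfrac1{\mathsf p}\log\E e^{\mathsf p\phi(x+Z_{(v)})}\leq\E\psi(x+Z_{(s)}).
\]
Also $\E\psi(X+Z_{(s)})\leq\dv_{u+s}(X+Z_{(s)})+\log\int e^\psi d\gamma_{u+s}$, and $\int e^\psi d\gamma_{u+s}=\int e^\phi d\gamma_{u+v}$. Average over $x$ and take the supremum over $\phi$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:listen}}\label{app:listen}

Let $\ell(x)=\Cp+(x-x_1)/\tau$, the tangent to $\log(1+x)$ at $x_1$. First let $X,U,Z$ be independent vectors of any dimension, with $Z$ standard Gaussian. Put $\Lambda=\sum_t\E\ell(|X_t|^2)$ and $F(s)=I(U;\sqrt sU+Z)$. Then $I(X;Y)\leq I(X;T)=\Lambda-\dv_\tau(T)$. Lemma~\ref{lem:rh}(i) with $W=T$, $v=\tau$ and $s=\sqrt\tau$ gives
\[
I(X;Y)=h(Y)-h(Z)-F(1)\leq\Lambda-[F(1)-F(1/s)]+\frac s{\tau-s}\dv_\tau(T).
\]
Average these two bounds with weights $s/\tau$ and $1-s/\tau$, so that the divergence cancels. By \eqref{eq:immse} and $(1-\tau^{-1/2})^2\geq1/12$,
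\begin{equation}\label{eq:zic}
I(X;Y)\leq\Lambda-\tfrac1{12}\mmse(U|J).
\end{equation}
This inequality for independent inputs is in substance the slope bound of~\cite{GN}.

Return to the code, and let $\Omega^+=(\Omega,T_B)$. Since $Y_B=T_B$,
\[
I(X;Y)\leq I(M_1;\Omega^+|M_2)+I(X_A;Y_A|\Omega^+).
\]
We have $\log(1+(x_1+z)\sigma^2)\leq\log(1+a)+\ell(x_1\sigma^2)$. So the cut-set estimate bounds the first term by $n\lambda\log(1+a)+\E\sum_{t\in B}\ell(|X_t|^2)$.

Given $\Omega^+$, the vectors $X_A,U_A,Z_A$ are independent by \eqref{eq:indep}, $Z_A$ is standard Gaussian, and the law of $U$ depends only on $\Omega$. So \eqref{eq:zic} bounds the second term by $\E\sum_{t\in A}\ell(|X_t|^2)-nD/12$. The lemma follows because $\sum_t\E\ell(|X_t|^2)\leq n\Cp$.

\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}

Rescale $Q$ so that $Q=X+N$ with $N\sim\gamma_{1/a}$. Then $U_t$ is a function of $(\omega,Q^{t-1})$, where $\omega=M_2$ is independent of $(X,N,Z)$. Step~1 uses only this structure and $0<a<1$.

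Adding a known constant to $X$ changes no information quantity, so we may assume $\E\|X\|^2=nx_1$. Let $t$ be uniform on $\{1,\dots,n\}$, independent of everything else, and included in every conditioning. For a scalar $\Xi$, write $\dv(\Xi|\cdot)$ for $\dv_v(\Xi|\cdot)$ with $v=\E|\Xi|^2$.

\subsection*{Step 1: Interpolation given the secondary's message}

We use the auxiliary variable of~\cite{EGN}, conditioned on $\omega$. Let
\[
\cF=(\omega,Q^{t-1},Y_{t+1}^n),\qquad d_r=\dv(X_t+Z_{(r)}|\cF),\qquad\Delta_Q=\tfrac1n\dv_{x_1+1/a}(Q).
\]
The noise $Z_t$ is independent of $(X,N,\cF)$, so $d_1=\dv(T_t|\cF)$. Also, $\cF$ determines $U_t$. Telescoping $h(Q^i,Y_{i+1}^n|\omega)$ over $i$ gives $\frac1n[h(Y|\omega)-h(Q)]=h(T_t|\cF)-h(Q_t|\cF)$, that is,
\[
\tfrac1nh(Y|\omega)=\log(\pi e\tau)-\Delta_Q-d_1+\dv(Q_t|\cF).
\]
The same telescoping conditioned on $X$ gives
\[
\kappa':=\tfrac1nh(Y|X,\omega)-\log(\pi e)=\dv(N_t|X,\cF)\geq\dv(N_t|X_t,\cF),
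\]
and clearly $\kappa'\leq\kappa$. For $1\leq r<1/a$, Lemma~\ref{lem:rh}(ii) gives $\dv(Q_t|\cF)\leq d_r+\kappa'/(1-ar)$. Since $I(X;Y|\omega)\geq I(X;Y)\geq n(\Cp-\epsilon)$, we conclude that
\begin{equation}\label{eq:step1}
\Delta_Q+d_1-d_r\leq\epsilon+\frac{ar}{1-ar}\kappa .
\end{equation}

\subsection*{Step 2: Interpolation through a noisy copy of the interference}

Now let $a\leq1/14$, $\eta=7a/(1-7a)\leq14a$ and $s=5/4$. Let $\tilde J=U+\tilde Z$, where $\tilde Z\sim\gamma_s$ is fresh noise. Put $F(u)=\frac1nI(U;\sqrt uU+Z|Q)$ and $\cG=(Q^{t-1},\tilde J^{t-1},Y_{t+1}^n)$. Telescoping $h(Q^i,\tilde J^i,Y_{i+1}^n)$ gives
\begin{equation}\label{eq:tele}
\tfrac1nh(Y)\leq\log\big(\pi e(x_1+\tfrac1a)\big)+\log(\pi es)+F(1/s)+h(Y_t|\cG)-h(Q_t,\tilde J_t|\cG).
\end{equation}
Define
\[
\tilde T=T_t+Z_{(6)},\qquad W=T_t-\frac\tau{\tau+6}\tilde T,\qquad v=\E|W|^2=\frac{6\tau}{\tau+6}\geq\frac32 .
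\]
The pair $(U_t,\cG)$ is a function of $\cF$ and the independent noise $\tilde Z^{t-1}$. Moreover $h(W|\tilde T,\cF)=h(T_t|\cF)+\log(6\pi e)-h(\tilde T|\cF)$. Hence
\[
\dv(W|U_t,\tilde T,\cG)\leq\dv(W|\tilde T,\cF)=d_1-d_7\leq\epsilon+\eta\kappa,
\]
where the last step is \eqref{eq:step1}. Next, $h(\tilde T|Y_t,\cG)\geq\log(6\pi e)$, so
\[
h(Y_t|\cG)\leq h(U_t+W|\tilde T,\cG)+h(\tilde T|\cG)-\log(6\pi e).
\]
Apply Lemma~\ref{lem:rh}(i) to $(U_t,W)$ given $(\tilde T,\cG)$. Its mutual information term is $h(\tilde J_t|\tilde T,\cG)-\log(\pi es)$, and $s/(v-s)\leq5$. Thus
\begin{equation}\label{eq:a}
h(Y_t|\cG)\leq h(\tilde T,\tilde J_t|\cG)+\log\frac\tau{\tau+6}-\log(\pi es)+5(\epsilon+\eta\kappa).
\end{equation}
The noise $\tilde T-X_t$ has variance $7$ and is independent of $(X_t,N_t,\tilde J_t,\cG)$. So Lemma~\ref{lem:rh}(ii), given $(\tilde J_t,\cG)$, yields
\begin{equation}\label{eq:b}
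h(\tilde T,\tilde J_t|\cG)-h(Q_t,\tilde J_t|\cG)\leq\log\frac{\tau+6}{x_1+1/a}+(1+\eta)\,\dv(N_t|X_t,\tilde J_t,\cG).
\end{equation}
Since $s>1$, the vector $\tilde J^i$ can be simulated by adding noise to $J^i$. Therefore
\begin{align}
n\,\dv(N_t|X_t,\tilde J_t,\cG)&=\sum_iI(N_i;X_i,Q^{i-1},\tilde J^i,Y_{i+1}^n)\notag\\
&\leq\sum_iI(N_i;X,N^{i-1},J)=I(N;J|X)=n(\kappa-F(1)).\label{eq:c}
\end{align}
The last equality uses $h(J|X,N)=h(J|Q)$. Combining \eqref{eq:tele}--\eqref{eq:c},
\[
\tfrac1nh(Y)\leq\log(\pi e\tau)+F(1/s)+(1+\eta)(\kappa-F(1))+5(\epsilon+\eta\kappa).
\]
On the other hand, $h(Y)=I(X;Y)+h(J|X)$, so
\begin{equation}\label{eq:hY}
\tfrac1nh(Y)\geq\log(\pi e\tau)-\epsilon+\kappa .
\end{equation}
Thus $F(1)-F(4/5)\leq6(\epsilon+\eta\kappa)$. Finally, by \eqref{eq:immse} and \eqref{eq:indep},
\[
5n[F(1)-F(4/5)]\geq\mmse(U|J,Q)\geq\mmse(U|J,Q,\Omega)=nD .
\]
This proves the lemma.

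\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

Let $\hat X$ be a random vector with $\E\langle X,U\rangle=\E\langle\hat X,U\rangle$, and write $\E\|\hat X\|^2=n\tau\rho^2$. Then $\E\|Y\|^2\leq n\tau(1+b+2\rho\sqrt b)$. Put $\Delta=\frac1n\dv_\tau(Y)\geq0$. Inequality \eqref{eq:hY} holds for every code, and it gives
\begin{equation}\label{eq:corr}
\kappa+\Delta\leq\epsilon+b+2\rho\sqrt b .
\end{equation}
In each case below $\hat X$ consists of conditional means of $X$, so $\rho\leq1$.

{\em 1) Fixed schedule.} Take $\hat X_A=\phi(Q_B):=\E[X_A|Q_B]$ and $\hat X_B=0$. The point is that destination~3 hears the slots in $B$ without interference, so it can nearly reproduce this prediction.

Construct $Q'$ from $(X,T_B)$ and fresh noise so that $(X,Q')$ has the law of $(X,Q_B)$. If $a\leq1$, take $Q'$ to be a physically degraded version of $T_B$. If $a>1$, take $T_B$ to be a physically degraded version of $Q'$. In both cases
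\[
I(Y_A;Q'|Y_B)\leq I(X;Q'|T_B)\leq n\lambda\log^+a .
\]
For $a>1$, the last step follows by rescaling $Q'$ to $X_B+N'$ with $N'\sim\gamma_{1/a}$ and using $h(Q')\leq h(T_B)$. Hence
\[
\dv_\tau(Y_A|Q')\leq\dv_\tau(Y_A|Y_B)+I(Y_A;Q'|Y_B)\leq n(\Delta+\lambda\log^+a).
\]
In the other direction, $\dv_\tau(Y_A-\phi(Q')|Q')\geq0$ and $\E\langle X_A,\phi(Q')\rangle=n\tau\rho^2$. With the Cauchy--Schwarz inequality for the term involving $U$, these give
\[
\dv_\tau(Y_A|Q')\geq\tfrac1\tau\E\big[\|Y_A\|^2-\|Y_A-\phi(Q')\|^2\big]\geq n(\rho^2-2\rho\sqrt b).
\]
Using also $\rho\leq1$, we get $\rho\leq2\sqrt b+\sqrt\Delta+\sqrt k$. Insert this in \eqref{eq:corr} and use $2\sqrt{b\Delta}\leq b+\Delta$. The result is $\kappa\leq\epsilon+6b+2\sqrt{kb}$.

{\em 2) Adaptive schedule, $a\geq2$.} Take $\hat X_t=\E[X_t|M_2,Y_2^{t-1}]$. The cut-set estimate and Jensen's inequality give
\[
\Cp-\epsilon\leq\tfrac1nI(M_1;T,\Omega|M_2)\leq\lambda\log(1+a)+\log(\tau-\tau\rho^2).
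\]
Since $\log(1+a)\leq2\log a$ and $\rho\leq1$, we have $\rho^2\leq\epsilon+2k$. The claim follows from \eqref{eq:corr}.

{\em 3) Adaptive schedule, $a\leq1/2$.} Source~2 can simulate its observation from $Q=X+N$ with $N\sim\gamma_2$, using private noise that we include in $\omega$. So Step~1 of Appendix~\ref{app:weak} applies with $a=1/2$, after the same shift of $X$. With $r=1$, \eqref{eq:step1} gives $\Delta_Q\leq\epsilon+\kappa$.

Take $\hat X_t=\E[X_t|Q^{t-1}]$. The chain rule gives $h(Q)\leq n\log(\pi e(\tau+1-\tau\rho^2))$, so $\Delta_Q\geq\rho^2/2$. By \eqref{eq:corr},
\[
\kappa\leq\epsilon+b+2\sqrt{2b(\epsilon+\kappa)}\leq\epsilon+5b+\tfrac12(\epsilon+\kappa).
\]
Hence $\kappa\leq3\epsilon+10b$, which completes the proof.

\end{document}
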